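# Uniform Edge Tests for Time-Varying Nonparanormal Graphical Models: Validity Without Sparsity and the Exact Detection Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to test whether the graph of a high-dimensional time-varying nonparanormal model stays inside a given graph over a range of index values. The test of Lu, Kolar and Liu (2018) needs both an undersmoothed bandwidth and a sparse precision matrix. It also needs marginal distributions that do not change with the index. We construct a rank-based bootstrap test that needs only one of the first two conditions and allows rough time variation of the marginals. With undersmoothing, it has asymptotically exact level for dense graphs. With sparsity, it has asymptotically exact level at and above the optimal bandwidth. We then determine the minimax separation of the problem in the supremum norm, including its constant, and show that the test attains it. Lower bounds show that the conditions on sparsity and on the marginals behind this last result cannot be weakened in general.

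## 1. Introduction

We study the conditional independence graph of a random vector $X\in\mathbb R^d$ as it changes with an index $Z\in[0,1]$. Let $F_{j,z}$ be the conditional distribution function of $X_j$ given $Z=z$, assumed continuous. We observe $n$ independent copies of $(X,Z)$ from the model

$$\big(\Phi^{-1}(F_{1,z}(X_1)),\dots,\Phi^{-1}(F_{d,z}(X_d))\big)\mid Z=z\ \sim\ \mathcal N(0,\Sigma(z)). \tag{1}$$

The graph $G^*(z)$ is the off-diagonal support of $\Omega(z)=\Sigma(z)^{-1}$. For a graph $G=([d],E)$ and a fixed closed interval $J\subset[0,1]$ of positive length, the uniform edge presence hypothesis is

$$H_0:\ G^*(z)\subset G\quad\text{for all }z\in J. \tag{2}$$

Lu, Kolar and Liu (2018), henceforth LKL, introduced this problem for marginals that do not depend on $z$. Their Theorem 4 calibrates a test of (2) built on a kernel smoothed Kendall's tau with bandwidth $h$. It assumes twice differentiable correlations and design density, bounds on the eigenvalues and column $\ell_1$ norms of $\Omega(z)$, and a lower bound on the variance of the score. Let $s$ be the column sparsity of $\Omega(z)$, and let $\ell=\log(dn)$. With their rates for the initial estimator, the theorem requires

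$$nh^5+\frac{s\ell}{\sqrt{nh}}+\frac{\log d}{nh^2}+\frac{\ell^8}{nh}=O(n^{-\epsilon}). \tag{3}$$

The first term forces a noise level polynomially larger than $n^{-2/5}$. The second excludes dense graphs. The power of the test is not analyzed theoretically.

We propose a different test and make three contributions.

First, we prove validity on a larger model under weaker conditions (Theorem 1). The variance lower bound and the smoothness of the design density are not needed, and the marginals may vary with $z$. The table gives the permitted sparsity within the model of LKL when $h=n^{-\nu}$ and $\log d=n^{o(1)}$.

| Bandwidth | LKL, Theorem 4 | Theorem 1 below |
|---|---|---|
| $0\le\nu\le1/5$ | not covered | $s\le n^{3/10+\nu/2-\epsilon}$ |
| $1/5<\nu<1/2$ | $s\le n^{(1-\nu)/2-\epsilon}$ | every $s\le d$ |
| $1/2\le\nu<1$ | not covered | every $s\le d$ |

We retain their bound on the column $\ell_1$ norms. "Without sparsity" means that the number of edges is unrestricted.

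Second, we find the exact detection boundary of (2) for every graph $G$ and every Hölder smoothness $\beta>0$ (Theorems 3 and 4(i)). The test attains it without knowing the Hölder constant of the signal or the design density.

Third, we identify when this boundary can be reached. For $\beta=2$ and $d$ polynomial in $n$, it suffices that $s=o((n/\log n)^{2/5})$ and that the marginals are Hölder continuous in $z$ with exponent above $1/5$. The sparsity condition is necessary for the single-edge hypothesis when $d\ge n^2$, and the exponent $1/5$ cannot be lowered for any $G$ (Theorem 4(ii) and (iii)).

The method works on three separate scales. Ranks are computed inside very short blocks of neighboring observations, where changes in the marginals cancel to first order. The precision matrix is estimated at the bandwidth that is best for estimation. Each block is then debiased at its own index value, and only afterwards are the blocks averaged at the testing bandwidth. Under (2) the function being averaged is zero, so this last step has no smoothing bias.

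### 1.1 Related Literature

Inference for static graphs is developed by Ren et al. (2015) and Janková and van de Geer (2015), and for copula models by Gu et al. (2015) and Barber and Kolar (2018). Wang and Kolar (2014) give pointwise inference for conditional precision matrices. More recently, Bodelet et al. (2026) give intervals for nonstationary regressions that are pointwise in time, and Zhai et al. (2026) test graphs of stationary Gaussian series. Newer Gaussian approximations (Chen and Kato, 2020; Chernozhukov et al., 2022; Imai and Koike, 2025) address conditions like the last two in (3). They do not affect the first two, which come from bias. To our knowledge, LKL remains the strongest result for (2).

Several of our ingredients are borrowed. Smoothing cross-fitted pseudo-observations with second-order bias is an idea from causal inference (Chernozhukov, Newey and Singh, 2022; Kennedy, 2023). Normal scores are efficient in Gaussian copulas (Klaassen and Wellner, 1997), and the coupling in Lemma 6(b) is that of Zhao (2026). Neykov et al. (2021) use binning under total variation smoothness to test conditional independence. The threshold $\beta/(4\beta+2)$ appears for an unknown mean in variance function estimation (Wang et al., 2008; Shen et al., 2020), and Theorem 4(iii) adapts their mixture idea.

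Exact constants for testing in the supremum norm in white noise are due to Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). We use their optimal recovery argument, with a design-dependent normalization as in Gaïffas (2007). Theorem 4(ii) is a time-varying version of the sparse mixtures of Ren et al. (2015) and Cai and Guo (2017).

### 1.2 Notation

For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the largest absolute entry, the largest column $\ell_1$ norm, the operator norm and the Frobenius norm. The $j$-th column of $A$ is $A_j$, and $\circ$ is the entrywise product. Scalar functions act on matrices entrywise. The set $E^c$ consists of the pairs $j<k$ that are not edges of $G$, and $m=|E^c|\ge1$. TV denotes total variation distance.

For a smoothness index $\beta$, let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The class $\mathcal H(\beta,L)$ contains the functions whose derivative of order $\lfloor\beta\rfloor$ is Hölder with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$. Constants $c,C>0$ depend only on quantities declared fixed. All statements are for sufficiently large $n$.

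## 2. Preliminaries

Edge strength is measured by the latent partial correlation

$$\rho_{jk}(z)=-\Omega_{jk}(z)\big/\sqrt{\Omega_{jj}(z)\Omega_{kk}(z)}.$$

Hypothesis (2) says that $\rho_{jk}$ vanishes on $J$ for all $(j,k)\in E^c$.

### 2.1 Block Rank Correlations

Let $q=q_n\le\log n$ be an integer that tends to infinity, as slowly as desired. Sort the sample by $Z_i$ and cut it into $N$ consecutive blocks $B_1,\dots,B_N$ of size $q$, discarding fewer than $q$ observations at the end. Let $z_t$ be the smallest index value in $B_t$.

Let $\theta_1<\dots<\theta_q$ be the expected order statistics of $q$ independent standard normal variables, and put $\kappa=q^{-1}\sum_r\theta_r^2$. Set $A_{ij}=\theta_r/\sqrt\kappa$ if $X_{ij}$ has rank $r$ among the $j$-th coordinates in its block. Define

$$S_{t,jk}=\frac1q\sum_{i\in B_t}A_{ij}A_{ik}.$$

The matrix $S_t$ is positive semidefinite with unit diagonal.

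Let $g(x)$ be the expectation of this statistic for $q$ independent bivariate normal observations with correlation $x$. The function $g$ depends only on $q$. By Lemma 6, it is an increasing bijection of $[-1,1]$.

## 3. Inferential Methods

The procedure uses a smoothness index $\beta>0$ for $\Sigma(\cdot)$. The setting of LKL corresponds to $\beta=2$. Put

$$b=(\ell/n)^{1/(2\beta+1)},\qquad \lambda=b^\beta=\sqrt{\ell/(nb)}.$$

### 3.1 Pilot Estimation

For block $t$, take the blocks $t'$ of the opposite parity with $|z_{t'}-z_t|\le b$. Fit a polynomial of degree $\lfloor\beta\rfloor$ to the points $(z_{t'},S_{t',jk})$ by least squares. Evaluate it at $z_t$, truncate to $[-1,1]$ and apply $g^{-1}$. This gives a symmetric matrix $\widehat\Sigma_t$ with unit diagonal.

The $j$-th column of $\widehat\Omega_t$ is the CLIME solution (Cai et al., 2011)

$$\widehat\Omega_{t,j}\in\operatorname{argmin}\big\{\|v\|_1:\ \|\widehat\Sigma_tv-e_j\|_\infty\le C_0\lambda\big\},$$

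where $C_0$ is a sufficiently large fixed constant.

### 3.2 Debiased Block Statistics

Let $\widehat H_t$ have off-diagonal entries $1/g'(\widehat\Sigma_{t,jk})$ and unit diagonal. Put

$$\widetilde S_t=\widehat\Sigma_t+\widehat H_t\circ\big(S_t-g(\widehat\Sigma_t)\big).$$

Suppressing $t$ in the pilot quantities, define

$$\widehat v_j=\frac{\widehat\Omega_j}{\widehat\Omega_{jj}^{1/2}},\qquad \widehat\rho_{jk}=-\frac{\widehat\Omega_{jk}+\widehat\Omega_{kj}}{2(\widehat\Omega_{jj}\widehat\Omega_{kk})^{1/2}},$$

$$\widehat{\mathcal L}_{jk}(A)=\widehat v_j^TA\widehat v_k+\frac{\widehat\rho_{jk}}2\big(\widehat v_j^TA\widehat v_j+\widehat v_k^TA\widehat v_k\big). \tag{4}$$

The debiased statistic of block $t$ is

$$\widehat\Gamma_{t,jk}=\widehat\rho_{t,jk}+\widehat{\mathcal L}_{t,jk}(\widetilde S_t).$$

It is a nearly unbiased observation of $\bar\rho_{t,jk}=q^{-1}\sum_{i\in B_t}\rho_{jk}(Z_i)$. Any undefined quantity is set to zero.

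### 3.3 Uniform Edge Presence Testing

Fix a bounded, compactly supported kernel $K$ that is bounded below by a positive constant near zero. Let $\mathcal G\subset J\times[h_l,h_u]$, with $h_u\le1$, be a deterministic set of at most $n^3$ location and bandwidth pairs.

Each $(z,h)\in\mathcal G$ defines a vector $w\in\mathbb R^N$ with $\|w\|_2=1$. Its entry $w_t$ is proportional to $K((z_t-z)/h)$ if all index values of $B_t$ lie in $J$, and is zero otherwise. Put

$$T_{w,jk}=\sqrt q\sum_tw_t\widehat\Gamma_{t,jk},\qquad \mu_{w,jk}=\sqrt q\sum_tw_t\bar\rho_{t,jk}.$$

With independent standard normal multipliers $\xi_t$, the test statistic and its bootstrap version are

$$W=\max_{w,\,(j,k)\in E^c}|T_{w,jk}|,\qquad W^B=\max_{w,\,(j,k)\in E^c}\Big|\sqrt q\sum_tw_t\xi_t(\widehat\Gamma_{t,jk}-\widehat\rho_{t,jk})\Big|.$$

Let $\widehat c_\alpha$ be the $(1-\alpha)$-quantile of $W^B$ given the data. The test rejects (2) when $W>\widehat c_\alpha$.

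## 4. Theoretical Properties

Fix $\beta>0$, $\gamma\in(0,1]$ and $M\ge2$. The quantities $d$, $s$ and $G$ may change with $n$, and we assume $\ell^5\le n$ throughout. Let $\mathcal P$ be the class of laws (1) satisfying the following assumptions.

**Assumption 4.1 (Design)** *The density $p$ of $Z$ satisfies $1/M\le p\le M$ on $[0,1]$.*

**Assumption 4.2 (Latent correlations)** *Each $\Sigma_{jk}$ belongs to $\mathcal H(\beta,M)$. For every $z$, $\|\Sigma(z)\|_2\le M$, $\|\Omega(z)\|_1\le M$, and each column of $\Omega(z)$ has at most $s$ nonzero entries. The value $s=d$ is allowed.*

**Assumption 4.3 (Marginals)** *$\mathrm{TV}(F_{j,z},F_{j,z'})\le M|z-z'|^\gamma$ for all $j,z,z'$.*

The model of LKL is contained in $\mathcal P$ with $\beta=2$, $\gamma=1$ and $M$ large enough. Assumption 4.3 also covers, for example, Cauchy marginals whose location and log-scale are bounded $\gamma$-Hölder functions.

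Except in Theorem 4(iii), we assume $\gamma>\beta/(4\beta+2)$. Any positive $\gamma$ can be accommodated by running the procedure with a smaller $\beta$. The bias of $\widehat\Gamma_{t,jk}$ will be bounded by a multiple of

$$\Delta=\lambda\min(1,s\lambda)+n^{-2\gamma}\log^5n.$$

Note that $\lambda^2\le\Delta\le C\lambda$ and $\lambda\le n^{-c}$.

### 4.1 Validity of Tests

**Theorem 1 (Uniform edge presence test)** *Let*

$$\varepsilon_n=\Big(\frac{q^2\ell^5}{nh_l}\Big)^{1/4}+\sqrt{nh_u\ell}\;\Delta.$$

*For every law in $\mathcal P$ and every graph $G$,*

$$\sup_{\alpha\in(0,1)}\Big|\mathbb P\Big(\max_{w,\,(j,k)\in E^c}|T_{w,jk}-\mu_{w,jk}|>\widehat c_\alpha\Big)-\alpha\Big|\le C\varepsilon_n. \tag{5}$$

*In particular, under (2), $\sup_\alpha|\mathbb P(W>\widehat c_\alpha)-\alpha|\le C\varepsilon_n$.*

The proof is in Appendix A. Since $nh_u\ell\lambda^2=\ell^2h_u/b$, the second term of $\varepsilon_n$ vanishes for every $s\le d$ as soon as $h_u=o(b/\ell^2)$. For larger bandwidths and constant marginals, it vanishes when $s\lambda^2\sqrt{nh_u\ell}\to0$. These two cases give the table in Section 1, with $\varepsilon_n=O(n^{-c})$ in each row.

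Statement (5) also holds under alternatives, so it localizes the edges. With probability at least $1-\alpha-C\varepsilon_n$, whenever $|T_{w,jk}|>\widehat c_\alpha$, the edge $(j,k)$ is present at some index value in the blocks weighted by $w$.

The same argument removes sparsity from the two local tests of LKL, provided the partial correlations themselves are smooth. Let $\pi_t(z)$ be the weights of the least squares polynomial fit of degree $\lfloor\beta\rfloor$ at $z$, computed from all blocks with $|z_t-z|\le h$.

**Corollary 2 (Local tests and confidence bands)** *Suppose also that $\rho_{jk}\in\mathcal H(\beta,M)$ for $(j,k)\in E^c$, that $q^2\ell^5=o(nh)$, and that $h=o(b/\ell^2)$. Let $\mathcal Z\subset[0,1]$ be a deterministic set of at most $n^3$ points. Compute $\widehat c_\alpha$ from the weights $\pi(z)/\|\pi(z)\|_2$, $z\in\mathcal Z$. Then, for every $s\le d$, the intervals*

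$$\sum_t\pi_t(z)\widehat\Gamma_{t,jk}\ \pm\ \widehat c_\alpha\|\pi(z)\|_2/\sqrt q$$

*cover $\rho_{jk}(z)$ simultaneously over $z\in\mathcal Z$ and $(j,k)\in E^c$ with probability tending to $1-\alpha$.*

### 4.2 Power of the Uniform Test

Let $\psi$ minimize $\|\psi\|_2$ over the functions on $\mathbb R$ in $\mathcal H(\beta,1)$ with $\psi(0)\ge1$; see Lemma 9. For $\beta\le1$ it is $\psi(x)=(1-|x|^\beta)_+$.

Fix $L\in(0,M]$, a continuous density $p$ satisfying Assumption 4.1, and a closed interval $J_0$ of positive length in the interior of $J$. Define

$$\ell_G=\log m+\frac{\log n}{2\beta+1},\qquad h_*=\Big(\frac{\ell_G}n\Big)^{1/(2\beta+1)},$$

$$r^*(z)=L^{1/(2\beta+1)}\Big(\frac{2\ell_G}{n\,p(z)\|\psi\|_2^2}\Big)^{\beta/(2\beta+1)}. \tag{6}$$

Among the laws in $\mathcal P$ with design density $p$, let $\mathcal P_0$ be those satisfying (2). Let $\mathcal P_1(x)$ be those for which some $(j,k)\in E^c$ satisfies

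$$\rho_{jk}\in\mathcal H(\beta,L)\qquad\text{and}\qquad \max_{z\in J_0}|\rho_{jk}(z)|/r^*(z)\ge x.$$

We run the test with $K=\psi$ and

$$\mathcal G=\big(J\cap(h_*/q)\mathbb Z\big)\times\{ih_*/q:\ 1\le i\le q^2\}.$$

Neither choice involves $L$ or $p$.

**Theorem 3 (Detection boundary)** *Suppose $q^3\ell^5=o(nh_*)$ and $\sqrt q\,\Delta=o(h_*^\beta)$. Fix $\epsilon,\alpha\in(0,1)$.*

*(i) The test that rejects when $W>(1+\epsilon/2)\sqrt{2\ell_G}$ has size tending to zero on $\mathcal P_0$ and power tending to one uniformly on $\mathcal P_1(1+\epsilon)$.*

*(ii) The bootstrap test has power tending to one uniformly on $\mathcal P_1(1+\epsilon)$. Its size tends to $\alpha$ if moreover $\sqrt q\,\ell\Delta=o(h_*^\beta)$.*

The proof is in Appendix B. If $d$ is at most polynomial in $n$, then $h_*^\beta\asymp\lambda$. The conditions of (i) then hold for slowly growing $q$ whenever

$$s=o\big((n/\log n)^{\beta/(2\beta+1)}\big). \tag{7}$$

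Thresholding the estimator in Theorem 6 of LKL also detects signals of order $\lambda$ in their model. That approach gives neither a calibrated level nor the constant in (6).

#### 4.2.1 Optimality

**Theorem 4 (Lower bounds)** *Let $s\ge2$, and let $\varphi_n$ be any tests with $\sup_{\mathcal P_0}\mathbb E\varphi_n\le\alpha+o(1)$. In each case below there are laws in $\mathcal P$, with design density $p$ and standard normal marginals, under which $\mathbb E\varphi_n\le\alpha+o(1)$.*

*(i) For every $G$ and $\epsilon\in(0,1)$, they can be chosen in $\mathcal P_1(1-\epsilon)$.*

*(ii) If $E^c=\{(1,2)\}$, $s\ge4$ and $d\ge n^2$, they can be chosen with $\rho_{12}$ constant and at least $c\lambda\min(1,s\lambda)$.*

*(iii) If $\gamma<\beta/(4\beta+2)$, there is $c>0$ such that, for every $G$, they can be chosen with $\rho_{jk}\in\mathcal H(\beta,L)$ and $\max_{J_0}\rho_{jk}\ge n^{c-\beta/(2\beta+1)}$ for some $(j,k)\in E^c$.*

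The proof is in Appendix C. Part (i) and Theorem 3 show that (6) is the exact minimax boundary.

Part (ii) shows that (7) cannot be weakened. If $s\lambda$ stays bounded away from zero and $d\ge n^2$ is polynomial in $n$, the undetectable law lies in $\mathcal P_1(2)$ for small $L$.

Part (ii) also shows that the exponent $3/10+\nu/2$ in the table is sharp for $\nu<1/5$. For a larger exponent and a nonnegative kernel, the undetectable law has $\mu_{w,12}\ge n^c$. No statistic can then estimate $\mu_{w,12}$ with uniform error $O_P(\sqrt\ell)$, as $T_{w,12}$ does in Theorem 1.

Part (iii) shows that for polynomial $d$ and rougher marginals, even the rate in (6) is unattainable.

## 5. Discussion

Under (7) and $\gamma>\beta/(4\beta+2)$, with polynomial $d$, the unknown marginals and the rest of the graph have no first-order cost. The boundary (6) is that of $m$ independent Gaussian regression problems with unit noise.

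Some questions remain open. The pilot requires a known smoothness index and a sufficiently large tuning constant, as in LKL. We have not tracked the dependence on a growing $M$ or treated the case $\gamma=\beta/(4\beta+2)$. Our sparsity lower bound concerns the single-edge hypothesis, and a weaker condition may suffice when $G$ itself is sparse.

## Appendix A. Proof of Theorem 1 and Corollary 2

### A.1 The Design

Let $\omega=C_1\log n/n$ with $C_1$ large. Apply Chernoff's bound to a partition of $[0,1]$ into $\lceil4/\omega\rceil$ equal cells. With probability at least $1-1/n$, every interval $I\subset[0,1]$ with $|I|\ge\omega$ then contains between $n|I|/(4M)$ and $4Mn|I|$ index values. Call this event $\mathcal D$.

On $\mathcal D$, every block has diameter at most $\omega$. Every such interval contains at least $cn|I|/q$ blocks of each parity and meets at most $Cn|I|/q$ blocks. In Appendices A, D and E we condition on a design in $\mathcal D$, so the observations and the blocks are independent.

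If $h_l/\omega\to\infty$, these counts show that the kernel weights satisfy

$$\|w\|_2=1,\qquad \|w\|_\infty^2\le\frac{Cq}{nh_l},\qquad \|w\|_1^2\le\frac{Cnh_u}q. \tag{8}$$

Next consider local polynomial weights with bandwidth $h\le1$ and $h/\omega\to\infty$, computed from all blocks or from one parity. A polynomial of degree at most $\lfloor\beta\rfloor$ with unit coefficient vector exceeds $c$ in absolute value on a subinterval of length $c$ of each of $[0,1/2]$ and $[-1/2,0]$. Hence the Gram matrix of the powers of $(z_t-z)/h$ is at least $c(nh/q)I$. The weights therefore reproduce polynomials of degree $\lfloor\beta\rfloor$ and satisfy

$$|\pi_t(z)|\le\frac{Cq}{nh},\qquad \#\{t:\pi_t(z)\ne0\}\le\frac{Cnh}q. \tag{9}$$

### A.2 Proof of Theorem 1

The following lemma is proved in Appendix E. Put

$$\delta=\frac{q^2}{nh_l},\qquad \widehat U_{t,jk}=\sqrt q\,(\widehat\Gamma_{t,jk}-\widehat\rho_{t,jk}).$$

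**Lemma 5** *There are centered variables $U_{t,jk}$, depending only on block $t$, such that uniformly*

$$|U_{t,jk}|\le C\sqrt q,\qquad \operatorname{Var}U_{t,jk}=(1-\rho_{jk}^2(z_t))^2+o(1)\ge c.$$

*Suppose $\delta\ell^5\le1$, and take at most $n^3$ vectors that are determined by the design and satisfy (8). With probability at least $1-C/n$, for all such $w,w'$ and all pairs,*

$$\Big|T_{w,jk}-\mu_{w,jk}-\sum_tw_tU_{t,jk}\Big|\le C\big(\sqrt{nh_u}\,\Delta+\sqrt{q\Delta\ell}+\sqrt\delta\,\ell\big), \tag{10}$$

$$\sum_tw_t^2(\widehat U_{t,jk}-U_{t,jk})^2\le C(q\Delta+\delta\ell), \tag{11}$$

$$\Big|\sum_tw_tw_t'\big(U_{t,jk}U_{t,j'k'}-\mathbb EU_{t,jk}U_{t,j'k'}\big)\Big|\le C\sqrt{\delta\ell}. \tag{12}$$

We may assume $\varepsilon_n\le1$. Then $h_l/\omega\to\infty$ and $\delta\ell^5\le\varepsilon_n^4$. Since $\sqrt{nh_u\ell}\,\Delta\le1$,

$$q\Delta\ell^2\le q\ell^{3/2}/\sqrt{nh_u}\le(\delta\ell^3)^{1/2}\le\varepsilon_n^2.$$

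So the right side of (10) is at most $C\varepsilon_n/\sqrt\ell$, and that of (11) is at most $C\varepsilon_n^2/\ell^2$.

Consider the centered Gaussian vector with the same covariance as $(\sum_tw_tU_{t,jk})_{w,jk}$. Its dimension is at most $n^3d^2$, and its variances lie in $[c,C]$. Let $F$ be the distribution function of its largest absolute coordinate.

Apply Lemma 8(a) to the variables $\sqrt Nw_tU_{t,jk}$, which are bounded by $C\sqrt{N\delta}$. The law of $\max|\sum_tw_tU_{t,jk}|$ is within $C(\delta\ell^5)^{1/4}$ of $F$ in Kolmogorov distance. By (10) and Lemma 8(c), the variable $W_0=\max|T_{w,jk}-\mu_{w,jk}|$ satisfies

$$\sup_x|\mathbb P(W_0\le x)-F(x)|\le C\varepsilon_n. \tag{13}$$

Now condition on data satisfying (11) and (12). By (12) and Lemma 8(b), the law of $\max|\sum_tw_t\xi_tU_{t,jk}|$ is within $C(\delta\ell^5)^{1/4}$ of $F$. By (11) and a Gaussian tail bound, this maximum differs from $W^B$ by at most $C\varepsilon_n/\sqrt\ell$ with conditional probability at least $1-1/n$. Lemma 8(c) shows that the conditional law of $W^B$ is within $C\varepsilon_n$ of $F$.

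Because $F$ is continuous, $|F(\widehat c_\alpha)-(1-\alpha)|\le C\varepsilon_n$. Thus, outside an event of probability $C/n$,

$$\{F(W_0)>1-\alpha+C\varepsilon_n\}\subset\{W_0>\widehat c_\alpha\}\subset\{F(W_0)\ge1-\alpha-C\varepsilon_n\}.$$

With (13) and $1/n\le\varepsilon_n$, this proves (5). Under (2), every $\mu_{w,jk}$ is zero. ∎

### A.3 Proof of Corollary 2

From (9) and $\sum_t\pi_t(z)=1$ we get $\|\pi(z)\|_2^2\ge cq/(nh)$. The normalized weights therefore satisfy (8) with $h_l=h_u=h$. Polynomial reproduction gives

$$\Big|\sum_t\pi_t(z)\bar\rho_{t,jk}-\rho_{jk}(z)\Big|\le C(h^\beta+\omega^{\beta\wedge1})\le C\lambda.$$

Replacing $\mu_{w,jk}$ by $\sqrt q\,\rho_{jk}(z)/\|\pi(z)\|_2$ thus adds at most $C\sqrt{nh}\,\lambda=o(\ell^{-1/2})$ to (10). The preceding proof applies. ∎

## Appendix B. Proof of Theorem 3

Here $h_l=h_*/q$, $h_u=qh_*$ and $\sqrt{nh_*}\,h_*^\beta=\sqrt{\ell_G}$, with $\ell_G\le2\ell$. The assumptions give

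$$\delta\ell^5\to0,\qquad \sqrt{nh_u}\,\Delta=o(\sqrt{\ell_G}),\qquad q\Delta\ell\le C\sqrt{q\ell^3/(nh_*)}\to0.$$

So the right side of (10) is $o(\sqrt{\ell_G})$. Also $\log(m|\mathcal G|)\le(1+o(1))\ell_G$.

**Step 1. Size and critical value.** For $x=O(\sqrt\ell)$, Bernstein's inequality gives

$$\mathbb P\Big(\Big|\sum_tw_tU_{t,jk}\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2+o(1)}\Big).$$

A union bound at $x=(1+\epsilon/4)\sqrt{2\ell_G}$, together with (10), proves the size claim in (i). The size claim in (ii) follows from Theorem 1.

By (11) and (12), all conditional bootstrap variances are at most $1+o(1)$. Hence $\widehat c_\alpha\le(1+o_P(1))\sqrt{2\ell_G}$.

**Step 2. Choice of a window.** Take a law in $\mathcal P_1(1+\epsilon)$, and let $\rho=\rho_{jk}$ be the function in the definition of that class. Define $h(z)$ by $Lh(z)^\beta=r^*(z)$. Then $h(z)\asymp h_*$ and

$$n\,h(z)\,p(z)\,r^*(z)^2\,\|\psi\|_2^2=2\ell_G. \tag{14}$$

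Let $\psi$ be supported in $[-A_0,A_0]$, and choose a constant $A$ with $2A_0h(z)\le Ah_*$ for all $z$.

Start at a point of $J_0$ where $|\rho|/r^*\ge1+\epsilon$. As long as possible, move a distance at most $Ah_*$ to a point where this ratio is at least twice as large. The ratio is bounded by $Cn$, so we stop after $O(\log n)$ moves. The final point $z_0$ is within $o(1)$ of $J_0$.

Put $h_0=h(z_0)$ and $f(x)=\rho(z_0+h_0x)/\rho(z_0)$. On $[-2A_0,2A_0]$ we have

$$f(0)=1,\qquad |f|\le C,\qquad f\in\mathcal H(\beta,1/(1+\epsilon)).$$

Extend $f$ to $\mathbb R$ by its Taylor polynomials of degree $\lfloor\beta\rfloor$ at the two endpoints. This preserves the Hölder constant. Then multiply by a smooth cutoff at a large scale $R$, which changes that constant by $O(R^{\lfloor\beta\rfloor-\beta})$. For large $R$ the result is square integrable and lies in the convex set over which $\psi$ has minimal norm. Therefore $\int f\psi\ge\|\psi\|_2^2$.

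**Step 3. Power.** Choose $(z,h)\in\mathcal G$ within $h_*/q$ of $(z_0,h_0)$ in both coordinates. By uniform continuity of $\psi$, on $\mathcal D$ we have

$$\psi((z_t-z)/h)=\psi((Z_i-z_0)/h_0)+o(1)\qquad\text{for }i\in B_t,$$

and only $O(nh_0)$ observations contribute. Chebyshev's inequality for sums over the $Z_i$ and the continuity of $p$ then give

$$\frac q{nh_0}\sum_t\psi\Big(\frac{z_t-z}h\Big)\frac{\bar\rho_{t,jk}}{\rho(z_0)}=p(z_0)\int f\psi+o_P(1),$$

$$\frac q{nh_0}\sum_t\psi^2\Big(\frac{z_t-z}h\Big)=p(z_0)\|\psi\|_2^2+o_P(1).$$

By (14), the corresponding weights satisfy $|\mu_{w,jk}|\ge(1+\epsilon-o_P(1))\sqrt{2\ell_G}$. The single sum $\sum_tw_tU_{t,jk}$ is $O_P(1)$, so (10) gives the same lower bound for $W$. All the estimates are uniform over $\mathcal P_1(1+\epsilon)$, and both power claims follow. ∎

## Appendix C. Proof of Theorem 4

Write $E_{jk}=e_je_k^T+e_ke_j^T$. If $\Sigma(z)=I+\varrho(z)E_{jk}$, then $\rho_{jk}=\varrho$. With standard normal marginals, this law belongs to $\mathcal P$ when $\varrho\in\mathcal H(\beta,M)$ and $|\varrho|\le1/2$.

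Let $\chi\ge0$ be a smooth function supported in $[-1,1]$ with $\sum_{u\in\mathbb Z}\chi^2(x-u)=1$. Then $\chi(0)=1$ and $\int\chi^2=1$.

### C.1 Proof of (i)

Let $\mathbb P_0$ be the Gaussian law with $\Sigma\equiv I$. With $A$ and $h(\cdot)$ as in Appendix B, take a grid in $J_0$ with spacing $2Ah_*$. For each grid point $y$ and each $(j,k)\in E^c$, use the alternative $\Sigma=I+\varrho_yE_{jk}$, where

$$\varrho_y(z)=(1-\epsilon)\,r^*(y)\,\psi\big((z-y)/h(y)\big).$$

These laws lie in $\mathcal P_1(1-\epsilon)$. Their number $Q$ satisfies $\log Q=(1+o(1))\ell_G$. Let $\Lambda_1,\dots,\Lambda_Q$ be their likelihood ratios with respect to $\mathbb P_0$.

For $a\ne a'$ we have $\mathbb E_0\Lambda_a\Lambda_{a'}=1$. To see this, consider one observation given $Z$. If the grid points differ, one of the two factors equals one. If the pairs differ, some coordinate occurs in only one factor, and integrating it out turns that factor into one.

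Under its own alternative, $\log\Lambda_a$ has variance at most $Cn\int\varrho_y^2p=O(\ell_G)$. By (14), its mean is

$$-\frac n2\int\log(1-\varrho_y^2)\,p=\big((1-\epsilon)^2+o(1)\big)\ell_G.$$

Put $\bar\Lambda=Q^{-1}\sum_a\Lambda_a\mathbb 1\{\Lambda_a\le Q^{1-\epsilon}\}$. Chebyshev's inequality gives $\mathbb E_0\bar\Lambda\to1$, while $\mathbb E_0\bar\Lambda^2\le1+Q^{-\epsilon}$. Hence $Q^{-1}\sum_a\Lambda_a\to1$ in $L_1(\mathbb P_0)$, and the average power is at most $\alpha+o(1)$. ∎

### C.2 Proof of (ii)

Let $s_0\ge1$ be the integer part of $\min\{(s-2)/2,\,1/\lambda\}$. Put $u_0=\lceil1/b\rceil$ and $k_0=s_0(u_0+1)$. From $\{3,\dots,d\}$, form $k_0$ disjoint groups of equal size $D\ge cd/k_0$, and assign $s_0$ groups to each $u\in\{0,\dots,u_0\}$.

Choose one coordinate uniformly from each group, independently. Let $\mathbf 1_u$ be the indicator vector of the coordinates chosen for $u$. For a small constant $c_0$, set

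$$\eta(z)=c_0\lambda\sum_u\chi(u_0z-u)\mathbf 1_u,\qquad r=c_0^2\lambda^2s_0.$$

For all $z$ we have $\|\eta(z)\|_2^2=r$ and $\|\eta(z)\|_1\le2c_0$, and $\eta(z)$ has at most $2s_0$ nonzero entries.

Given $Z=z$, let $V=(X_3,\dots,X_d)$ be standard normal. Given $V$, let $X_1$ and $X_2$ be independent $\mathcal N(\eta(z)^TV,1-r)$. All variances equal one, and $\Sigma_{12}=r$. For $j=1,2$,

$$\Omega_{12}=0,\qquad \Omega_{jj}=\frac1{1-r},\qquad \Omega_{Vj}=-\frac{\eta}{1-r},\qquad \Omega_{VV}=I+\frac{2\eta\eta^T}{1-r}.$$

The entries of $\eta$ have Hölder constant at most $Cc_0$, and each column of $\Omega$ has at most $2s_0+2\le s$ nonzero entries. For small $c_0$, all these laws are in $\mathcal P_0$.

We compare their mixture with the alternative $\Sigma\equiv I+rE_{12}$, for which $\rho_{12}=r\ge c\lambda\min(1,s\lambda)$. Under all these laws, $X_1-X_2$ has the same distribution and is independent of $(X_1+X_2,V,Z)$. The normalized sum $(X_1+X_2)/\sqrt{2+2r}$ has covariance $\widetilde\eta=\eta\sqrt{2/(1+r)}$ with $V$ under the null, and zero covariance under the alternative.

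For two draws $\eta,\eta'$, Lemma 10(b) gives the expected product of the one-observation likelihood ratios, given $Z=z$, as

$$\big(1-\widetilde\eta(z)^T\widetilde\eta'(z)\big)^{-1}\le1+4\,\eta(z)^T\eta'(z).$$

Let $H\sim\mathrm{Bin}(k_0,1/D)$ count the groups in which the two draws agree. Then $\int\eta^T\eta'\,p\le Mc_0^2\lambda^2bH$. Since $n\lambda^2b=\ell$, the second moment of the likelihood ratio of the mixture is at most

$$\mathbb E\exp(4Mc_0^2\ell H)\le\exp\big(k_0D^{-1}e^{4Mc_0^2\ell}\big).$$

We have $k_0\le C/(\lambda b)\le Cn^{(\beta+1)/(2\beta+1)}$ and $d\ge n^2$. Therefore $k_0/D\le Cd^{-\beta/(2\beta+1)}$ and $e^{4Mc_0^2\ell}\le d^{6Mc_0^2}$. For small $c_0$ the second moment tends to one, so the total variation distance tends to zero. ∎

### C.3 Proof of (iii)

Relabel so that $(1,2)\in E^c$, and fix $z_0\in J_0$. For a small constant $c>0$, put

$$r=n^{c-\beta/(2\beta+1)},\qquad h=n^{2c/\beta-1/(2\beta+1)},\qquad \iota=n^{-1-3c-2c/\beta}.$$

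Then $r/h^\beta=n^{-c}$ and $r^2n^2h\iota=n^{-c}$. Because $2\gamma<\beta/(2\beta+1)$, we can choose $c$ so that $r$, $h$ and $r\iota^{-2\gamma}$ all tend to zero polynomially.

The alternative is $\Sigma=I+\varrho E_{12}$ with $\varrho(z)=r\chi^2((z-z_0)/h)$. This function belongs to $\mathcal H(\beta,L)$ for large $n$.

For the null, draw independent standard normal variables $\vartheta_u$ and put

$$f(z)=\sqrt{\varrho(z)}\sum_u\vartheta_u\chi(z/\iota-u).$$

Given $Z=z$, let all coordinates be independent, with $X_1,X_2\sim\mathcal N(f(z),1-\varrho(z))$ and the others standard normal. With probability tending to one, all relevant $|\vartheta_u|$ are at most $\log n$. In that case

$$\mathrm{TV}(F_{j,z},F_{j,z'})\le C\sqrt r\,\log n\,\min(1,|z-z'|/\iota)\le o(1)\,|z-z'|^\gamma,$$

so the law belongs to $\mathcal P_0$.

Given the design, the mixture over $\vartheta$ and the alternative are both centered Gaussian. Their covariances agree within each observation. Between observations $i\ne i'$ they differ in four entries, each by at most

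$$r\,\mathbb 1\{|Z_i-z_0|\le h,\ |Z_i-Z_{i'}|\le2\iota\}.$$

The expected squared Frobenius distance is therefore $O(r^2n^2h\iota)=o(1)$. By Lemma 10(a), the total variation distance tends to zero. ∎

## Appendix D. Properties of Block Rank Correlations

For a correlation matrix $\Sigma$, let $\Psi(y)$ be the matrix with entries

$$\Psi_{jk}(y)=y_jy_k-\tfrac12\Sigma_{jk}(y_j^2+y_k^2).$$

**Lemma 6 (Homogeneous blocks)**

*(a) We have $g(x)=\sum_{r\text{ odd}}c_rx^r$ with $c_r\ge0$, $\sum_rc_r=1$ and $c_1\ge1-Cq^{-1}\log q$. In particular, $g'\ge1/2$ for large $q$. As $q\to\infty$, the function $g(x)-x$ and each of its derivatives tend to zero uniformly on compact subsets of $(-1,1)$.*

*(b) If $S$ is computed from independent $Y_1,\dots,Y_q\sim\mathcal N(0,\Sigma)$, then*

$$\Big\|\sqrt q\,\big(S_{jk}-g(\Sigma_{jk})\big)-q^{-1/2}\sum_i\Psi_{jk}(Y_i)\Big\|_{L_2}\le Cq^{-1/2}\log q.$$

**Proof** The $r$-th order statistic of $q$ standard logistic variables has variance

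$$\sum_{i\ge r}i^{-2}+\sum_{i\ge q+1-r}i^{-2}\le\frac2r+\frac2{q+1-r}.$$

The increasing map from the logistic law to the normal law is Lipschitz, since $\Phi(1-\Phi)\le C\Phi'$. The variances of the normal order statistics sum to $q(1-\kappa)$. Hence $q(1-\kappa)\le C\log q$.

Let $y,y'\in\mathbb R^q$ be jointly Gaussian standard normal vectors with $\mathbb Eyy'^T=xI$, and let $a,a'$ be their score vectors. By exchangeability, $g(x)=\mathbb Ea_1a_1'$. The score $a_1$ is an odd function of $y$, with $\mathbb Ea_1^2=1$ and $\mathbb Ea_1y_1=\sqrt\kappa$. Mehler's formula gives the series in (a), where $c_r$ is the squared norm of the Hermite component of $a_1$ of degree $r$. Thus $c_1\ge\kappa$, and (a) follows.

For (b) we use the coupling of Zhao (2026). Put $e=a-y$ and $e'=a'-y'$. Then $\mathbb E\|e\|_2^2=2q(1-\sqrt\kappa)\le C\log q$. Since sorting is a contraction, $\|e\|_2$ is a 1-Lipschitz function of $y$. Gaussian concentration gives $\mathbb E\|e\|_2^4\le C\log^2q$.

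From $\|a\|_2^2=q$ we get $2e^Ty=q-\|y\|_2^2-\|e\|_2^2$, and likewise for $e'$. Therefore

$$a^Ta'=qx+y^Ty'-\tfrac x2(\|y\|_2^2+\|y'\|_2^2)+R,$$

$$R=e^Te'-\tfrac x2(\|e\|_2^2+\|e'\|_2^2)+e^T(y'-xy)+e'^T(y-xy').$$

The vector $y'-xy$ is independent of $e$, and $y-xy'$ is independent of $e'$. So $\|R\|_{L_2}\le C\log q$. Centering and dividing by $\sqrt q$ proves (b). ∎

**Lemma 7 (Inhomogeneous blocks)** *Uniformly in $t$ and in all indices,*

$$\Big\|\mathbb ES_t-\frac1q\sum_{i\in B_t}g(\Sigma(Z_i))\Big\|_{\max}\le C\Delta, \tag{15}$$

$$q\operatorname{Cov}(S_{t,jk},S_{t,j'k'})=\operatorname{Cov}\big(\Psi_{jk}(Y),\Psi_{j'k'}(Y)\big)+o(1), \tag{16}$$

*where $Y\sim\mathcal N(0,\Sigma(z_t))$ and $\Psi$ is formed from $\Sigma(z_t)$.*

**Proof** **Step 1.** Fix at most four coordinates, and let $P_z$ be their joint law given $Z=z$. We claim that for $|z-z'|\le\omega$,

$$\mathrm{TV}(P_z,P_{z'})\le\tau:=C\big(\omega^{\beta\wedge1}+\omega^\gamma\sqrt{\log n}\big).$$

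Since $\Sigma(z)\succeq I/M$, Lemma 10(a) shows that changing the correlation matrix costs at most $C\omega^{\beta\wedge1}$.

Next change one marginal from $F$ to $\widetilde F$, where $\mathrm{TV}(F,\widetilde F)\le\sigma:=M\omega^\gamma$. Given the value $x$ of this coordinate, the other latent coordinates are Gaussian. Their covariance is unchanged and is at least $I/M$. Their mean moves by at most $C|\Phi^{-1}(F(x))-\Phi^{-1}(\widetilde F(x))|$. Under $F$, the variable $F(x)$ is uniform, and $|F-\widetilde F|\le\sigma$. The cost is therefore at most

$$5\sigma+C\int_{2\sigma}^{1-2\sigma}\big[\Phi^{-1}(u+\sigma)-\Phi^{-1}(u-\sigma)\big]du\le C\sigma\sqrt{\log(1/\sigma)}.$$

Changing the marginals one at a time proves the claim. Since $q\le\log n$ and $\beta\wedge1>\beta/(2\beta+1)$, we have $q^2\tau^2\le C\Delta$ and $q^2\tau\to0$.

**Step 2.** Consider the pair $(j,k)$. Put $P=P_{z_t}$ and $D_i=P_{Z_i}-P$ for $i\in B_t$. Let $\Theta(Q_1,\dots,Q_q)$ be the integral of $S_{jk}$ against $Q_1\otimes\dots\otimes Q_q$. This form is symmetric and multilinear, and $|S_{jk}|\le1$. Expanding around $P$ gives

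$$\mathbb ES_{t,jk}=\Theta(P,\dots,P)+\sum_{i\in B_t}\Theta(D_i,P,\dots,P)+O(q^2\tau^2),$$

because the remaining terms total at most $(1+2\tau)^q-1-2q\tau$.

Ranks are invariant under a common increasing transformation, so $g(\Sigma_{jk}(Z_i))=\Theta(P_{Z_i},\dots,P_{Z_i})$. The same expansion gives

$$g(\Sigma_{jk}(Z_i))=\Theta(P,\dots,P)+q\,\Theta(D_i,P,\dots,P)+O(q^2\tau^2).$$

Averaging over $i\in B_t$ and comparing the two expansions proves (15).

**Step 3.** On any four coordinates, the law of the block is within $q\tau$ of $P_{z_t}^{\otimes q}$ in total variation. Replacing it by $P_{z_t}^{\otimes q}$ changes the left side of (16) by $O(q^2\tau)=o(1)$. Now apply Lemma 6(b). ∎

## Appendix E. Proof of Lemma 5

Assumption 4.2 implies that, for $j\ne k$,

$$|\Sigma_{jk}|\le1-1/M,\qquad 1\le\Omega_{jj}\le M,\qquad |\rho_{jk}|\le1-M^{-2}.$$

In Steps 1 to 4, $t$ ranges over the blocks of one parity, and $\mathcal F$ is the $\sigma$-field generated by the other blocks.

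**Step 1. The pilot.** By Lemma 6(a), the functions $g(\Sigma_{jk}(\cdot))$ lie in $\mathcal H(\beta,C)$ uniformly in $q$. By (15), every block $t'$ satisfies

$$\|\mathbb ES_{t'}-g(\Sigma(z_{t'}))\|_{\max}\le C\lambda. \tag{17}$$

With (9), the local polynomial fit therefore has bias $O(b^\beta+\lambda)=O(\lambda)$.

By (16), $\operatorname{Var}S_{t',jk}\le C/q$. Bernstein's inequality and a union bound limit the stochastic error of the fit to $C\sqrt{\ell/(nb)}+Cq\ell/(nb)\le C\lambda$. Since $g^{-1}$ is 2-Lipschitz, there is an event in $\mathcal F$ of probability at least $1-1/n$ on which

$$\|\widehat\Sigma_t-\Sigma(z)\|_{\max}\le C\lambda\qquad\text{for all }t\text{ and all }|z-z_t|\le\omega.$$

We work on this event. Fix such $t$ and $z$, and omit them from the notation.

For large $C_0$, the column $\Omega_j$ is feasible in CLIME, so $\|\widehat\Omega_j\|_1\le\|\Omega_j\|_1\le M$. Let $u_j=\widehat\Omega_j-\Omega_j$. The identity

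$$\Sigma u_j=(\Sigma-\widehat\Sigma)\widehat\Omega_j+(\widehat\Sigma\widehat\Omega_j-e_j)$$

gives $\|\Sigma u_j\|_\infty\le C\lambda$, and multiplying by $\Omega$ gives $\|u_j\|_\infty\le C\lambda$. The $\ell_1$ mass of $u_j$ off the support of $\Omega_j$ is at most its mass on that support. Hence $\|u_j\|_1\le\min(2M,\,2s\|u_j\|_\infty)$. In summary,

$$\|u_j\|_\infty\le C\lambda,\qquad \|u_j\|_1\le C\min(1,s\lambda),\qquad |u_j^T\Sigma u_k|\le C\Delta. \tag{18}$$

Put $v_j=\Omega_j/\sqrt{\Omega_{jj}}$. The first two bounds in (18) also hold for $\widehat v_j-v_j$. Moreover, $|\widehat\rho_{jk}-\rho_{jk}|\le C\lambda$ and $|\widehat{\mathcal L}_{jk}(A)|\le C\|A\|_{\max}$.

**Step 2. The conditional mean.** For $a,a'\in\{j,k\}$, put

$$x_{aa'}=\frac{\widehat\Omega_{aa'}+\widehat\Omega_{a'a}-2\Omega_{aa'}}{2\sqrt{\Omega_{aa}\Omega_{a'a'}}}=O(\lambda),\qquad \bar x=\frac{x_{jj}+x_{kk}}2.$$

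We have the exact identity

$$\widehat\Omega_a^T\Sigma\widehat\Omega_{a'}=\widehat\Omega_{aa'}+\widehat\Omega_{a'a}-\Omega_{aa'}+u_a^T\Sigma u_{a'}.$$

Write $\rho=\rho_{jk}$. By (18) and $\lambda^2\le\Delta$, the following hold up to errors $O(\Delta)$:

$$\widehat v_j^T\Sigma\widehat v_k=-\rho+2x_{jk}+\rho\bar x,\qquad \widehat v_a^T\Sigma\widehat v_a=1+x_{aa},\qquad \widehat\rho_{jk}=\rho-x_{jk}-\rho\bar x.$$

On substituting in (4), the first-order terms cancel:

$$\widehat\rho_{jk}+\widehat{\mathcal L}_{jk}(\Sigma(z))=\rho_{jk}(z)+O(\Delta). \tag{19}$$

By (15) and a Taylor expansion of $g$ at the off-diagonal entries of $\widehat\Sigma_t$,

$$\Big\|\mathbb E[\widetilde S_t\mid\mathcal F]-\frac1q\sum_{i\in B_t}\Sigma(Z_i)\Big\|_{\max}\le C\Delta.$$

Averaging (19) over $z=Z_i$, $i\in B_t$, gives $\mathbb E[\widehat\Gamma_{t,jk}\mid\mathcal F]=\bar\rho_{t,jk}+O(\Delta)$.

**Step 3. The leading term.** From now on take $z=z_t$. Let $\mathcal L_{jk}$ and $H$ be the versions of $\widehat{\mathcal L}_{jk}$ and $\widehat H$ built from the true $\Sigma(z_t)$. Define

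$$U_{t,jk}=\sqrt q\,\mathcal L_{jk}\big(H\circ(S_t-\mathbb ES_t)\big),$$

$$\zeta_{t,jk}=\sqrt q\,\widehat{\mathcal L}_{jk}\big(\widehat H\circ(S_t-\mathbb ES_t)\big)-U_{t,jk}.$$

Both are bounded by $C\sqrt q$ and centered given $\mathcal F$. Step 2 gives

$$\sqrt q\,(\widehat\Gamma_{t,jk}-\bar\rho_{t,jk})=U_{t,jk}+\zeta_{t,jk}+O(\sqrt q\,\Delta), \tag{20}$$

$$\widehat U_{t,jk}=U_{t,jk}+\zeta_{t,jk}+O(\sqrt q\,\lambda). \tag{21}$$

The coefficients of $\mathcal L_{jk}$ have bounded $\ell_1$ norm, and the entries of $H$ tend to one uniformly. By (16), $\operatorname{Var}U_{t,jk}=\operatorname{Var}\mathcal L_{jk}(\Psi(Y))+o(1)$.

For any diagonal matrix $D$,

$$v_j^T(D\Sigma+\Sigma D)v_k=-\rho(D_{jj}+D_{kk}),\qquad v_j^T(D\Sigma+\Sigma D)v_j=2D_{jj}.$$

Thus $\mathcal L_{jk}(D\Sigma+\Sigma D)=0$. Taking $D=\operatorname{diag}(Y_1^2,\dots,Y_d^2)$ gives

$$\mathcal L_{jk}(\Psi(Y))=(v_j^TY)(v_k^TY)+\tfrac\rho2\big((v_j^TY)^2+(v_k^TY)^2\big).$$

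The variables $v_j^TY$ and $v_k^TY$ are standard normal with correlation $-\rho$. This expression therefore has variance $(1-\rho^2)^2$, which proves the first assertion of the lemma.

**Step 4. The remainder has small variance.** We show that

$$\operatorname{Var}(\zeta_{t,jk}\mid\mathcal F)\le Cq\Delta. \tag{22}$$

For dense graphs, $\|\widehat v_j-v_j\|_1$ need not be small. We use the $\ell_2$ norm and the positive semidefiniteness of $S_t$ instead.

Replacing $\widehat H$ and $\widehat\rho_{jk}$ by $H$ and $\rho$ changes $\zeta_{t,jk}$ by $O(\sqrt q\,\lambda)$. What remains is a sum of six terms of the form

$$\sqrt q\,u^T\big(H\circ(S_t-\mathbb ES_t)\big)v,$$

where $u\in\{\widehat v_j-v_j,\ \widehat v_k-v_k\}$ and $v$ is $\mathcal F$-measurable with $\|v\|_1\le C$.

The quantity $u^T(H\circ S_t)v$ is a linear combination of the variables $(u\circ H_a)^TS_te_a$, $a\in[d]$, whose coefficients are the entries of $v$. By Minkowski's inequality, it suffices to bound the conditional second moment of each of them by $C\Delta$.

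Put $y=u\circ H_a$. Since $S_t$ is positive semidefinite with unit diagonal, $(y^TS_te_a)^2\le y^TS_ty$. By Lemma 6(a), $g(\Sigma)$ is a convex combination of entrywise powers of $\Sigma$. Entrywise multiplication by a correlation matrix does not increase the operator norm, so $\|g(\Sigma)\|_2\le M$. Now (17) and (18) give

$$\mathbb E[y^TS_ty\mid\mathcal F]\le M\|y\|_2^2+C\lambda\|y\|_1^2\le C\|u\|_1\|u\|_\infty+C\lambda\|u\|_1^2\le C\Delta.$$

This proves (22).

**Step 5. Summation.** Within one parity, the $\zeta_{t,jk}$ are independent given $\mathcal F$, and $|w_t\zeta_{t,jk}|\le C\sqrt\delta$ by (8). Apply Bernstein's inequality with (22) to each parity and take a union bound. With probability at least $1-C/n$, for all $w$ and all pairs,

$$\Big|\sum_tw_t\zeta_{t,jk}\Big|\le C\big(\sqrt{q\Delta\ell}+\sqrt\delta\,\ell\big),\qquad \sum_tw_t^2\zeta_{t,jk}^2\le C(q\Delta+\delta\ell).$$

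The first bound, (20) and $\sqrt q\,\|w\|_1\le C\sqrt{nh_u}$ give (10). The second bound and (21) give (11).

The summands in (12) are independent and bounded by $C\delta$. Their total variance is at most $C\delta\sum_tw_t^2\,\mathbb EU_{t,jk}^2\le C\delta$. Bernstein's inequality and $\delta\ell\le1$ give (12). ∎

## Appendix F. Some Useful Results

**Lemma 8** *Let $V$ be a centered Gaussian vector in $\mathbb R^D$ whose variances lie in $[c,C]$. The constants $C'$ below depend only on $c$ and $C$.*

*(a) (Chernozhukov et al., 2022, Theorem 2.1.) Let $V_1,\dots,V_N$ be independent centered vectors with entries bounded by $B\ge1$. If $\bar V=N^{-1/2}\sum_tV_t$ has the same covariance as $V$, then*

$$\sup_x\big|\mathbb P(\|\bar V\|_\infty\le x)-\mathbb P(\|V\|_\infty\le x)\big|\le C'\big(B^2\log^5(2DN)/N\big)^{1/4}.$$

*(b) (Chernozhukov et al., 2022, Proposition 2.1.) If $V'$ is centered Gaussian and the covariances of $V$ and $V'$ differ by at most $\sigma$ entrywise, then the Kolmogorov distance between $\|V\|_\infty$ and $\|V'\|_\infty$ is at most $C'\sqrt\sigma\log(2D)$.*

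*(c) (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1.) For all $x$ and all $\sigma>0$, $\mathbb P(x<\|V\|_\infty\le x+\sigma)\le C'\sigma\sqrt{\log(2D)}$.*

**Lemma 9** *(Leonov, 1999; see Dümbgen and Spokoiny, 2001, Section 2.) For every $\beta>0$, the problem of minimizing $\|\psi\|_2$ over the functions on $\mathbb R$ in $\mathcal H(\beta,1)$ with $\psi(0)\ge1$ has a unique solution. It has compact support and satisfies $\psi(0)=1$.*

**Lemma 10** *(a) If $A\succeq cI$, then $\mathrm{TV}(\mathcal N(0,A),\mathcal N(0,B))\le C\|A-B\|_F$, where $C$ depends only on $c$.*

*(b) For $\|x\|_2\le1/2$, let $f_x$ be the centered normal density with covariance $\begin{pmatrix}1&x^T\\x&I\end{pmatrix}$. Then $\int f_xf_{x'}/f_0=(1-x^Tx')^{-1}$.*

**Proof** Part (a) is trivial unless $\|A-B\|_F\le c/2$. In that case the Kullback–Leibler divergence is at most $C\|A-B\|_F^2$, and Pinsker's inequality applies.

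For (b), write the two covariances as $I+D$ and $I+D'$. Gaussian integration gives $\det(I-DD')^{-1/2}$. The matrix $DD'$ is block diagonal with blocks $x^Tx'$ and $xx'^T$, so the determinant equals $(1-x^Tx')^2$. ∎
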